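# Gibbs Sampling $k$ Coordinates at a Time: State-Dependent Blocks and $\ell_0$-Isoperimetry at Every Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A blocked Gibbs sampler resamples up to $k$ coordinates in each step. We ask how much this can help for a log-concave density in $\mathbb R^n$ whose covariance matrix has condition number $\kappa$. If the blocks are chosen without looking at the current point, then $\Omega(n^2\kappa/k)$ steps can be necessary, for every $k\le n/2$. In contrast, once $k$ exceeds a polylogarithmic threshold, there always exists a state-dependent block rule for which $O^*(n^2\kappa/k^2)$ steps suffice from a warm start. We do not bound the cost of computing this rule. We also prove an isoperimetric inequality for sets at Hamming distance $k$, for every $k\ge2$. Its coefficient is $\Omega^*(k^{3/2}/(n\sqrt\kappa))$, with a small additive error. For $k=O(n/\log n)$, the mixing bound is optimal among reversible chains that change $k$ coordinates per step, and the isoperimetric scale is also optimal, both up to logarithmic factors.

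## 1 Introduction

Gibbs sampling draws from a high-dimensional distribution by resampling a few coordinates at a time. For the uniform distribution on a convex body, the one-coordinate version is Coordinate Hit-and-Run. Laddha and Vempala [LV], and independently Narayanan and Srivastava [NS], proved that it mixes in polynomial time from a warm start. Cold starts were handled in [NRS]. Kook and Vempala [KV] obtained the spectral gap $\Omega(1/(n^3C_P))$ for a body that contains a unit ball and has Poincaré constant $C_P$. Sharp rates for smooth, strongly log-concave targets are in [ALZ].

A standard remedy for slow mixing is to update a block of coordinates together [LWK, RS]. The choice of block may depend on the current point, as in cluster algorithms [SW] and informed Gibbs samplers [ZR]. This paper studies what blocks of size $k$ can achieve on arbitrary log-concave densities, with no smoothness assumption.

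**Blocked Gibbs sampling.** A *block rule of size $k$* is a family of measurable functions $p_B:\mathbb R^n\to[0,1]$ that sum to one, indexed by the sets $B\subseteq[n]$ with $|B|\le k$.

> **Algorithm 1: one step from $x$, with target density $\pi$.**
> 1. Choose a block $B$ with probability $p_B(x)$.
> 2. Keep the coordinates outside $B$. Resample those in $B$ from the density proportional to $\pi\, p_B$.

The factor $p_B$ makes the chain reversible with respect to $\pi$. When every $p_B$ is constant, this is the usual blocked sampler.

Throughout, $n\ge2$, and the *condition number* $\kappa$ is the ratio of the largest to the smallest eigenvalue of the covariance matrix of $\pi$. Thus $\kappa=1$ for an isotropic convex body, however it is rotated. The letters $c,C$ denote positive absolute constants, and $O^*,\Omega^*$ hide logarithmic factors.

**Theorem 1.** *Let $\pi$ be a log-concave density on $\mathbb R^n$ with condition number $\kappa$. Let $M\ge1$, $0<\varepsilon<1/2$ and $C\log^2(n\kappa M/\varepsilon)\le k\le n$. There is a block rule of size $k$, depending only on $\pi$ and $k$, with the following property. From any $M$-warm start, Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$ after*
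$$m\ \ge\ C\,\frac{n^2\kappa\log n}{k^2}\,\log\frac M\varepsilon$$
*steps.*

The rule comes from an existence theorem for couplings, so this bounds the number of steps and not the running time.

Section 4 gives two lower bounds. For $k\le cn/\log n$, no reversible chain that changes at most $k$ coordinates per step improves on Theorem 1 in the worst case, apart from logarithms. Moreover, dependence on the state is essential: there is a convex body on which every schedule of blocks fixed in advance needs $\Omega(n^2\kappa/k)$ steps, for all $k\le n/2$. When $k=n/2$ and $\kappa,M,\varepsilon$ are constants, the contrast is $O(\log n)$ steps against $\Omega(n)$.

The analysis in [LV] rests on an isoperimetric inequality for *axis-disjoint* sets, which are sets that no single coordinate move connects. Our second result extends that inequality to all distances.

**Definition.** Let $d_0(x,y)=|\{i:x_i\ne y_i\}|$. Sets $S_1,S_2$ are *$k$-separated* if $d_0(x,y)\ge k$ for all $x\in S_1$ and $y\in S_2$. Axis-disjoint means $2$-separated.

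**Theorem 2.** *Let $\pi$ be a log-concave density on $\mathbb R^n$ with condition number $\kappa$. Let $S_1,S_2$ be measurable and $k$-separated, where $k\ge2$, and let $S_3=\mathbb R^n\setminus(S_1\cup S_2)$.*

*(i) For every $0<\varepsilon<1/2$,*
$$\pi(S_3)\ \ge\ \frac{c\,k^{3/2}}{n\sqrt\kappa\,\log^7(n\kappa/\varepsilon)}\,\big(\min\{\pi(S_1),\pi(S_2)\}-\varepsilon\big).$$
*If $k\ge C\log^2(n\kappa/\varepsilon)$, the factor $\log^7(n\kappa/\varepsilon)$ can be replaced by $\sqrt{\log n}$.*

*(ii) Moreover,*
$$\min\{\pi(S_1),\pi(S_2)\}\le C\exp\Big(-\frac{c\,k^{3/2}}{n\sqrt{\kappa\log n}}\Big).$$

The Euclidean inequality of [KLS] is linear in the distance between the sets. Here the dependence is $k^{3/2}$, and Section 4 shows that this exponent is correct. For $\kappa=1$, part (ii) takes over at $k\approx n^{2/3}$. For product measures the corresponding scale is $\sqrt n$ [Ta].

The earlier inequalities for general convex bodies concern $k=2$. For balanced cuts of an isotropic body, [LV] gives the coefficient $n^{-4}$ and Fernandez [F2] gives $n^{-5/2}$. Theorem 2 gives $\Omega^*(n^{-1})$, which is tight. For the axis-aligned cube the coefficient is $\Theta(n^{-1/2})$ [F1].

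Both theorems rest on one observation: *for a log-concave law, a small Gaussian perturbation of all coordinates can be simulated by changing a few coordinates.* The heat equation is a sum of $n$ terms, each of which moves mass along axis-parallel lines. Convexity bounds the rate of these moves by the squared gradient of the log-density. We deduce that, in a suitable normalization, noise of standard deviation about $k/n$ costs only $k$ coordinate changes (Lemma 3). After this smoothing the gradient has length about $n/\sqrt k$, and the smoothed measure can be handled by duality (Lemma 4).

The duality step uses the classical $L^2$ method and Ledoux's semigroup argument [Le]. A dual approach to Coordinate Hit-and-Run also appears in [KV].

### 1.1 Preliminaries

A distribution is *$M$-warm* if its density relative to $\pi$ is at most $M$. We write $|\cdot|$ for Euclidean length, $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector, and $Z$ for a standard Gaussian vector. The Poincaré constant of $\mu$ is the least $A$ such that $\operatorname{Var}_\mu f\le A\,\mathbb E_\mu|\nabla f|^2$ for all smooth $f$. It is subadditive under convolution. We use three known results.

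- **KLS theorem** [BKL, Theorem 1.1]. A log-concave measure with covariance $\Sigma$ has Poincaré constant at most $C\lambda_{\max}(\Sigma)$.
- **Gaussian comparison** [BK, Theorem 1.5, combined with the KLS theorem]. If $X$ is isotropic and log-concave, and $N:\mathbb R^n\to[0,\infty)$ is convex and positively homogeneous, then $\mathbb EN(Z)\le C\sqrt{\log n}\;\mathbb EN(X)$.
- **Strassen's theorem** [St]. Let $\mathcal R\subseteq\mathbb R^n\times\mathbb R^n$ be closed, and let $\pi,\mu$ be probability measures. Suppose $\pi(A)\le\mu\{y:\exists x\in A,\ (x,y)\in\mathcal R\}+\eta$ for all compact $A$. Then some coupling of $\pi$ and $\mu$ gives $\mathcal R$ probability at least $1-\eta$.

Using Klartag's earlier bound [Kl] in place of the KLS theorem would change only powers of $\log n$.

**Normalization.** Let $X\sim\pi$ have mean zero, and take the density $\pi$ to be upper semicontinuous. Put $U=\log(\max\pi/\pi)$. Convexity about the mode gives $\int e^{-sU}\le s^{-n}\int e^{-U}$ for $0<s\le1$. Letting $s\uparrow1$ yields $\mathbb EU(X)\le n$, and hence $U(0)\le n$.

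So $K=\{U\le 2n\}$ is a convex body with $0$ in its interior. Let $\|x\|_K=\inf\{a>0:x\in aK\}$. Convexity gives $\|x\|_K\le1+U(x)/n$, and therefore $\mathbb E\|X\|_K\le2$. By Jensen's inequality and Gaussian comparison,
$$\sqrt{\lambda_{\min}(\Sigma)}\;\mathbb E\|Z\|_K\le\mathbb E\|\Sigma^{1/2}Z\|_K\le C\sqrt{\log n}.$$
Our statements are invariant under translation and dilation. In Sections 2 and 3 we may therefore assume
$$\mathbb E\|Z\|_K=1,\qquad \pi\text{ has Poincaré constant at most }\sigma^2:=C\kappa\log n,\qquad\sigma\ge1.\tag{1}$$

**Heat flow.** For $t>0$, let $\pi_t=e^{-V_t}$ be the density of $X+tZ$, with $Z$ independent of $X$. Put $\xi_t=t\nabla V_t$. The following facts are standard:
$$\partial_t\pi_t=t\Delta\pi_t,\qquad \xi_t(y)=\mathbb E[Z\mid X+tZ=y],\qquad 0\preceq t^2\nabla^2V_t\preceq I.$$

Finally, for random variables $0\le\varphi\le1$ and $R\ge0$, and $L>1$, Hölder's inequality gives
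$$\mathbb E[\varphi R]\le\|R\|_L(\mathbb E\varphi)^{1-1/L}\le e\,\|R\|_L\,(\mathbb E\varphi+e^{-L}).\tag{2}$$

## 2 The isoperimetric inequality

We first compare translates of $\pi$ with dilates of $\pi$.

**Lemma 1.** *Let $q_\alpha$ be the density of $(1+\alpha)X$, where $\alpha>0$. If $\|z\|_K\le\alpha$, then $\pi(y-z)\le e^{3\alpha n}q_\alpha(y)$ for all $y$. Consequently $d_{TV}(\pi_t,\pi)\le6nt$.*

*Proof.* Since $z/\alpha\in K$ and $U\ge0$, convexity gives $U\big(\frac{x+z}{1+\alpha}\big)\le U(x)+2\alpha n$. Together with $(1+\alpha)^n\le e^{\alpha n}$, this is the first claim.

It follows that $\pi(\cdot-z)$ and $\pi$ are both within total variation distance $1-e^{-3\alpha n}\le3\alpha n$ of $q_\alpha$. Hence they are within $6n\|z\|_K$ of each other. Average over $z=tZ$. ∎

**Lemma 2 (Gradient bound).** *Let $Y=X+tZ$. For every $u\ge nt$,*
$$\mathbb P\big(|\xi_t(Y)|^2>100u\big)\le13e^{-u}.$$
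*In particular, $\mathbb E(|\xi_t(Y)|^2-100u)_+\le1300e^{-u}$ for such $u$, and $\|\xi_t(Y)\|_p\le C\sqrt{nt+p}$ for $p\ge1$.*

*Proof.* Write $\xi=\xi_t$ and $\theta(y)=\xi(y)/|\xi(y)|$, using a fixed unit vector where $\xi$ vanishes. Consider three events.

- $E_1=\{q_{4t}(Y)>e^u\pi_t(Y)\}$. By Markov's inequality, $\mathbb P(E_1)\le e^{-u}$.
- $E_2=\{\pi(X)\le e^{13u}\pi_t(Y)\text{ and }\langle Z,\theta(Y)\rangle\ge6\sqrt u\}$. The pair $(Y,Z)$ has density $\pi(y-tz)\gamma(z)$, where $\gamma$ is the Gaussian density. On $E_2$ this is at most $e^{13u}\pi_t(y)\gamma(z)$. Hence $\mathbb P(E_2)\le e^{13u}e^{-18u}$.
- $E_3=\{\langle Z,\theta(Y)\rangle\le|\xi(Y)|-2\sqrt u\}$. Given $Y$, the law of $Z$ is $1$-strongly log-concave with mean $\xi(Y)$. Hence $\mathbb P(E_3)\le e^{-2u}$.

If $\|Z\|_K\le4$, Lemma 1 gives $\pi(X)\le e^{12u}q_{4t}(Y)$. If also $|\xi(Y)|\ge8\sqrt u$, then one of the three events occurs. Therefore
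$$\mathbb P\big(\|Z\|_K\le4,\ |\xi(Y)|\ge8\sqrt u\big)\le3e^{-u}.$$

Call $x$ *bad* if $\mathbb P(|\xi(x+tZ)|\ge8\sqrt u)>1/2$. Since $\mathbb P(\|Z\|_K\le4)\ge3/4$, the last display shows that $X$ is bad with probability at most $12e^{-u}$.

The map $z\mapsto|\xi(x+tz)|$ is $1$-Lipschitz. So if $x$ is not bad, Gaussian concentration gives $\mathbb P(|\xi(x+tZ)|>10\sqrt u)\le e^{-2u}$. This proves the tail bound. The other two claims follow by integrating it. ∎

The next lemma is the main tool of the paper.

**Lemma 3 (Gaussian noise changes few coordinates).** *Let $L\ge1$ and $\tau=L^2/n$. There is a coupling of $X\sim\pi$ and $Y\sim\pi_\tau$ such that*
$$\mathbb P\big(d_0(X,Y)\ge1000L^2\big)\le Ce^{-L}.$$

*Proof.* Fix a nonempty compact set $A$ and let $D(x)=d_0(x,A)$. The sublevel sets of $D$ are closed, so $D$ is Borel. For an integer $d$, let $g(b,d)$ be the probability that a Poisson variable of mean $b$ is at least $d$. Its derivative in $b$ is
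$$g'(b,d)=g(b,d-1)-g(b,d)\in[0,1].$$
Put $t_0=e^{-L}/n$. For $t_0\le t\le\tau$, define
$$b(t)=\int_{t_0}^t\frac{100(ns+2L)}s\,ds,\qquad F(t)=\int g(b(t),D)\,d\pi_t.$$

Consider a line $\ell$ parallel to the $i$th axis. On $\ell$, the function $D$ takes values in $\{d,d+1\}$ for some $d$. Thus
$$g(b,D)=g(b,d)-g'(b,D)\,\mathbf 1_{\{D=d+1\}}\quad\text{on }\ell.$$
For almost every $\ell$ we have $\int_\ell\partial_{ii}\pi_t=0$. Convexity of $V_t$ gives
$$\partial_{ii}\pi_t=\big((\partial_iV_t)^2-\partial_{ii}V_t\big)\pi_t\le(\partial_iV_t)^2\pi_t.$$
Combining these facts,
$$\int_\ell g(b,D)\,\partial_{ii}\pi_t\ \ge\ -\int_\ell g'(b,D)\,(\partial_iV_t)^2\,\pi_t.$$
Integrate over the lines and sum over $i$. The heat equation and Lemma 2, with $u=nt+2L$, give
$$F'(t)\ge\frac1t\int g'(b(t),D)\,\big(100(nt+2L)-|\xi_t|^2\big)\,d\pi_t\ge-\frac{1300e^{-2L}}t.$$

Now $\log(\tau/t_0)=L+2\log L\le2L$. Hence $F(\tau)\ge F(t_0)-Ce^{-L}$ and $b(\tau)\le500L^2$. By Lemma 1,
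$$F(t_0)=\pi_{t_0}(A)\ge\pi(A)-6e^{-L}.$$
The Chernoff bound $g(b,d)\le e^{(e-1)b-d}$ gives $F(\tau)\le\pi_\tau(D<1000L^2)+e^{-L}$. Altogether,
$$\pi(A)\le\pi_\tau(D<1000L^2)+Ce^{-L}.$$
The relation $\{d_0<1000L^2\}$ is closed, so Strassen's theorem applies. ∎

We now turn to smooth measures.

**Lemma 4.** *Let $\mu=e^{-V}$ be a probability density on $\mathbb R^n$, with $V$ smooth and convex and $|\nabla V|\in L^2(\mu)$. Suppose its Poincaré constant is at most $s^2$. Let $f,f_1,\dots,f_n$ be bounded measurable functions such that $f_i$ does not depend on the $i$th coordinate.*

*(a) We have $\operatorname{Var}_\mu f\le2\sum_i\mathbb E_\mu\big[(1+s^2(\partial_iV)^2)(f-f_i)^2\big]$.*

*(b) If $0\le f\le1$, and a bounded measurable $\omega$ satisfies $|f-f_i|\le\omega$ for all $i$, then*
$$\operatorname{Var}_\mu f\le C\big(n\,\mathbb E_\mu\omega^2+s\,\mathbb E_\mu[\omega|\nabla V|]\big).$$

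*Proof.* Let $\mathcal A=\Delta-\nabla V\cdot\nabla$ and $P_r=e^{r\mathcal A}$. We use the following standard facts [BGL, Chapters 3 and 4].

- $C_c^\infty$ is a core for $\mathcal A$, and its image under $\mathcal A$ is dense among the mean-zero functions in $L^2(\mu)$.
- For $u\in C_c^\infty$, Bochner's formula gives $\mathbb E_\mu\|\nabla^2u\|_{HS}^2\le\|\mathcal Au\|_2^2$. The spectral gap gives $\mathbb E_\mu|\nabla u|^2\le s^2\|\mathcal Au\|_2^2$.
- $|\nabla P_rf|\le\|f\|_\infty/\sqrt{2r}$.

For $u\in C_c^\infty$, the function $\partial_i(\mu\,\partial_iu)$ integrates to zero on each line parallel to the $i$th axis. Therefore
$$\mathbb E_\mu[f\mathcal Au]=\sum_i\mathbb E_\mu\big[(f-f_i)(\partial_{ii}u-\partial_iV\,\partial_iu)\big].\tag{3}$$

(a) We have $(\partial_{ii}u-\partial_iV\partial_iu)^2\le(1+s^2(\partial_iV)^2)\big((\partial_{ii}u)^2+s^{-2}(\partial_iu)^2\big)$. By Cauchy–Schwarz, the square of (3) is at most $\|\mathcal Au\|_2^2$ times the right side of (a). Let $\mathcal Au$ tend to $f-\mathbb E_\mu f$.

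(b) Identity (3) also gives
$$|\mathbb E_\mu[f\mathcal Au]|\le\sqrt n\,\|\omega\|_2\|\mathcal Au\|_2+\mathbb E_\mu\big[\omega|\nabla V||\nabla u|\big].$$
Since $\omega|\nabla V|\in L^2(\mu)$, this extends to the whole domain of $\mathcal A$. Take $u=\int_0^{s^2}P_rf\,dr$. Then $|\nabla u|\le\sqrt2\,s$ and $-\mathcal Au=f-P_{s^2}f$. By the spectral theorem, $\|\mathcal Au\|_2^2\le\operatorname{Var}_\mu f$ and $-\mathbb E_\mu[f\mathcal Au]\ge(1-1/e)\operatorname{Var}_\mu f$. Hence
$$(1-1/e)\operatorname{Var}_\mu f\le\sqrt{n\,\mathbb E_\mu\omega^2\,\operatorname{Var}_\mu f}+\sqrt2\,s\,\mathbb E_\mu[\omega|\nabla V|],$$
which implies (b). ∎

For small $k$ the error in Lemma 3 is too large. In that range we contract the measure while smoothing it, so that it stays essentially dominated by $\pi$. The contraction plays the same role as the shrunken body in [LV].

**Lemma 5.** *Let $S_1,S_2$ be compact and $2$-separated, and let $S_3$ be the complement of their union. For every $L\ge2$,*
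$$\min\{\pi(S_1),\pi(S_2)\}\le CL^3\sigma n\,\big(\pi(S_3)+e^{-L}\big).$$

*Proof.* Put $\delta=\pi(S_3)+e^{-L}$. Let $f$ be the indicator of $S_1$, and let $f_i$ be the indicator of $S_1+\mathbb Re_i$. Then $|f-f_i|\le\mathbf 1_{S_3}$.

Every $w$ in the polar body of $K$ satisfies $|w|/3\le\mathbb E\langle w,Z\rangle_+\le1$. So $\|\cdot\|_K$ is $3$-Lipschitz, and $\mathbb P(\|Z\|_K>\beta)\le e^{-L}$ for $\beta=6\sqrt L$.

Set $\tau=1/(\beta n)$ and $t_0=e^{-L}\tau$. For $0<t\le\tau$, let $Y=X+tZ$ and $a=1+\beta t$, and let $\nu_t$ be the density of $Y/a$. By Lemma 1, every measurable $A$ satisfies
$$\nu_t(A)\le e^{3\beta nt}\pi(A)+e^{-L}.$$
In particular, $\nu_t(S_3)\le e^3\delta$ and $d_{TV}(\nu_{t_0},\pi)\le Ce^{-L}$.

The density $\nu_t(w)=a^n\pi_t(aw)$ satisfies
$$\partial_t\nu_t=\sum_i\partial_i\Big(\frac\beta a\,w_i\nu_t+\frac t{a^2}\,\partial_i\nu_t\Big).$$
The $i$th term integrates to zero against $f_i$. Using $0\le\partial_{ii}V_t\le t^{-2}$, we obtain
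$$\Big|\frac d{dt}\nu_t(S_1)\Big|\le\frac1t\,\mathbb E\big[\mathbf 1_{S_3}(Y/a)\,R\big],\qquad R=\beta nt+\beta|Y||\xi_t(Y)|+|\xi_t(Y)|^2+n.$$
Lemma 2 gives $\|\xi_t(Y)\|_{2L}\le C\sqrt L$. Borell's moment inequality for log-concave vectors gives $\|Y\|_{2L}\le CL\|Y\|_2\le CL\sigma\sqrt n$. Thus $\|R\|_L\le CL^2\sigma n$. Apply (2) and integrate from $t_0$ to $\tau$:
$$|\nu_\tau(S_1)-\pi(S_1)|\le CL^3\sigma n\,\delta.$$

The Poincaré constant of $\nu_\tau$ is at most $2\sigma^2$. The gradient of its log-density has $L^L$ norm at most $C\sqrt L/\tau\le CLn$. So Lemma 4(b) and (2) give
$$\nu_\tau(S_1)\big(1-\nu_\tau(S_1)\big)\le CL\sigma n\,\delta.$$
The last two displays, together with $\pi(S_2)\le1-\pi(S_1)$, prove the lemma. ∎

For $16000\le k\le n$, both here and in Section 3, we use the parameters
$$L=\sqrt{k/4000},\qquad\tau=L^2/n,\qquad\mu=\pi_\tau=e^{-V},\qquad s^2=2\sigma^2.$$
The Poincaré constant of $\mu$ is at most $s^2$. By Lemmas 2 and 3, there is a coupling of $X\sim\pi$ and $Y\sim\mu$ with
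$$\mathbb P\big(d_0(X,Y)\ge k/4\big)\le Ce^{-L},\qquad\|\nabla V(Y)\|_{2L}\le\frac{Cn}{\sqrt k}.\tag{4}$$

**Proof of Theorem 2.** By inner regularity we may take $S_1,S_2$ compact. We may also assume that they are nonempty, so $k\le n$. Put $\Lambda=\log(n\kappa/\varepsilon)$ and let $C_1$ be a large constant.

Suppose $k<C_1\Lambda^2$. Lemma 5, applied with its parameter equal to $C\Lambda$, proves (i) with coefficient
$$\frac c{\sigma n\Lambda^3}\ \ge\ \frac{c'k^{3/2}}{n\sqrt\kappa\,\Lambda^7}.$$
Part (ii) is trivial for $k<16000$. So from now on assume $k\ge16000$ and use (4).

Let $D=d_0(\cdot,S_1)$. Then $D=0$ on $S_1$ and $D\ge k$ on $S_2$. Since $|D(X)-D(Y)|\le d_0(X,Y)$, the coupling gives
$$\begin{aligned}\pi(S_1)&\le\mu(D\le k/4)+Ce^{-L},\\ \pi(S_2)&\le\mu(D\ge3k/4)+Ce^{-L},\\ \mu(k/4<D<3k/4)&\le\pi(S_3)+Ce^{-L}.\end{aligned}\tag{5}$$

Fix real numbers $a$ and $j\ge4$. Let $f$ equal $0$ where $D\le a+1$, equal $1$ where $D\ge a+j-1$, and be affine in $D$ in between. Let $f_i(x)$ be the value of $f$ after $x_i$ is replaced by $0$. Then $|f-f_i|\le(2/j)\mathbf 1_{\{a<D<a+j\}}$. Also, $\operatorname{Var}_\mu f$ is at least half the smaller of $\mu(D\le a)$ and $\mu(D\ge a+j)$. By Lemma 4(b), (2) and (4),
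$$\min\{\mu(D\le a),\mu(D\ge a+j)\}\le C\Big(\frac n{j^2}+\frac{\sigma n}{j\sqrt k}\Big)\big(\mu(a<D<a+j)+e^{-L}\big).\tag{6}$$

*Part (i).* Take $a=k/4$ and $j=k/2$ in (6), and use (5):
$$\min\{\pi(S_1),\pi(S_2)\}\le\frac{C\sigma n}{k^{3/2}}\,\pi(S_3)+C\sigma ne^{-L}.$$
For $k\ge C_1\Lambda^2$, the last term is at most $\varepsilon$. This proves (i), including the improved factor.

*Part (ii).* Take $j=C_2\sigma n/\sqrt k$, so that $j\ge C_2\sqrt n$. Choose $C_2$ large enough that the prefactor in (6) is at most $1$. Let $d^*$ be a median of $D$ under $\mu$. For $a\ge d^*$, inequality (6) implies
$$2\mu(D\ge a+j)\le\mu(D\ge a)+e^{-L}.$$
Iterating gives $\mu(D\ge d^*+k/4)\le2^{1-k/(4j)}+e^{-L}$. The same bound holds for $\mu(D\le d^*-k/4)$.

If $d^*\ge k/2$, apply the first line of (5). Otherwise apply the second. In either case,
$$\min\{\pi(S_1),\pi(S_2)\}\le2^{1-k/(4j)}+Ce^{-L}.$$
Finally, $k/j=k^{3/2}/(C_2\sigma n)\le\sqrt k\le CL$, which gives (ii). ∎

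## 3 Mixing with state-dependent blocks

We first build an exchangeable pair of points that differ in few coordinates. The pair is obtained by passing from $\pi$ to $\mu$, making some single-coordinate moves, and passing back.

**Lemma 6.** *Let $16000\le k\le n$. There is an exchangeable pair $(X,X')$ with marginals $\pi$ such that $\mathbb P(d_0(X,X')>k)\le Ce^{-c\sqrt k}$ and, for every bounded measurable $f$,*
$$\mathbb E\big(f(X)-f(X')\big)^2\ge\frac{ck^2}{\sigma^2n^2}\operatorname{Var}_\pi f.$$

*Proof.* Put $w_i=1+s^2(\partial_iV)^2$ and $R=\sum_iw_i=n+s^2|\nabla V|^2$. By (4),
$$\|R\|_{L^L(\mu)}\le R_0:=C\sigma^2n^2/k.$$

Define a continuous-time process $(Y_r)$ as follows. At rate $w_i(y)$, it resamples the $i$th coordinate of its state $y$ from the density proportional to $w_i\mu$ on that line. These rates satisfy detailed balance for $\mu$. The jump chain has the finite invariant measure $R\mu$. By Poincaré recurrence, the process started from $\mu$ does not explode, and so it is stationary and reversible.

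On bounded functions its Dirichlet form is $\sum_i\mathbb E_\mu[w_i(g-g_i)^2]$, where $g_i$ is the mean of $g$ under $w_i\mu$ on the $i$th line. Lemma 4(a) therefore gives
$$\operatorname{Cov}\big(g(Y_0),g(Y_h)\big)\le e^{-h/2}\operatorname{Var}_\mu g.\tag{7}$$

Take $h=k/(20R_0)\le1$. Let $N$ be the number of jumps up to time $h$, and let $I=\int_0^hR(Y_r)\,dr$. By stationarity $\|I\|_L\le k/20$, so $\mathbb P(I>ek/20)\le e^{-L}$. The exponential supermartingale of a counting process gives $\mathbb Ee^{N-(e-1)I}\le1$. Since $e(e-1)/20<1/4$,
$$\mathbb P(N\ge k/2)\le e^{-L}+e^{-k/4}.$$

Given the path, draw $X$ and $X'$ independently from the conditional law of the first point of the coupling (4), given that the second point is $Y_0$ or $Y_h$ respectively. The pair $(X,X')$ is exchangeable with marginals $\pi$. Outside an event of probability $Ce^{-L}$, we have $d_0(X,X')\le k/4+k/2+k/4$.

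Finally, let $g(y)=\mathbb E[f(X)\mid Y_0=y]$. Then $\operatorname{Var}_\mu g\le\operatorname{Var}_\pi f$, and (7) gives
$$\tfrac12\,\mathbb E\big(f(X)-f(X')\big)^2=\operatorname{Var}_\pi f-\operatorname{Cov}\big(g(Y_0),g(Y_h)\big)\ge(1-e^{-h/2})\operatorname{Var}_\pi f.\qquad∎$$

**Proof of Theorem 1.** Take $(X,X')$ from Lemma 6, and let $\eta=Ce^{-c\sqrt k}$ be its error bound. Let $\mathbf B$ be the set of coordinates in which $X$ and $X'$ differ, provided there are at most $k$ of them. Otherwise let $\mathbf B=\emptyset$. Define the block rule
$$p_B(x)=\mathbb P(\mathbf B=B\mid X=x).$$

Write $\bar f(\mathbf B,X)=\mathbb E[f(X)\mid\mathbf B,(X_i)_{i\notin\mathbf B}]$. The transition operator of Algorithm 1 is $Gf=\mathbb E[\bar f(\mathbf B,X)\mid X]$. It is self-adjoint on $L^2(\pi)$, satisfies $0\preceq G\preceq I$, and has Dirichlet form
$$\mathcal E(f)=\langle f,(I-G)f\rangle=\mathbb E\big(f(X)-\bar f(\mathbf B,X)\big)^2.$$

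When $d_0(X,X')\le k$, we have $\bar f(\mathbf B,X)=\bar f(\mathbf B,X')$. Also, $(X,\mathbf B)$ and $(X',\mathbf B)$ have the same law. So for $0\le f\le M$,
$$\mathbb E\big(f(X)-f(X')\big)^2\le4\,\mathcal E(f)+\eta M^2.$$
Let $\lambda=ck^2/(\sigma^2n^2)$ with $c$ small. Lemma 6 and $G^2\preceq G$ now give
$$\operatorname{Var}_\pi(Gf)\le\operatorname{Var}_\pi f-\mathcal E(f)\le(1-\lambda)\operatorname{Var}_\pi f+\eta M^2.$$

Let $f$ be the density of the starting distribution relative to $\pi$. After $m$ steps the relative density is $G^mf$, which also takes values in $[0,M]$. Hence
$$\operatorname{Var}_\pi(G^mf)\le Me^{-\lambda m}+\eta M^2/\lambda.$$
The assumptions on $m$ and $k$ make each term at most $\varepsilon^2$. The total variation distance is at most half the square root of this variance. ∎

## 4 Lower bounds

In this section $n$ is larger than an absolute constant. An *oblivious schedule* is a sequence of blocks, deterministic or random, drawn in advance and independently of the starting point. Each block is resampled from its conditional distribution under $\pi$. Random scans and systematic scans are examples.

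**Theorem 3.** *For every $\kappa\ge1$, there are a convex body with condition number at most $7\kappa$ and a $2$-warm start with the following property. For every $k\le n/2$, every oblivious schedule with blocks of size at most $k$ remains at total variation distance at least $c$ from uniform during its first $cn^2\kappa/k$ steps.*

*Proof.* As in [LV], we use a skew cylinder, but its cross-section is a cube. Let $r=n-1$ and let $\pi$ be uniform on
$$\big\{(z,x_1,\dots,x_r):\ 0\le z\le\sqrt\kappa,\ \ 0\le x_a-z/\sqrt r\le1\text{ for all }a\big\}.$$
The variables $z/\sqrt\kappa$ and $U_a=x_a-z/\sqrt r$ are independent and uniform on $[0,1]$. The shear $(z,U)\mapsto(z,x)$ has singular values between $1/\phi$ and $\phi$, where $\phi=(1+\sqrt5)/2$. So the condition number is at most $\phi^4\kappa\le7\kappa$.

The slow statistic is the smallest of the coordinates $x_a$. Put
$$f=\min\Big\{1,\ \sqrt{r/\kappa}\,\min_ax_a\Big\}=\min\Big\{1,\ z/\sqrt\kappa+\sqrt{r/\kappa}\,\min_aU_a\Big\}.$$
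This differs from $z/\sqrt\kappa$ by $O(n^{-1/2})$ in $L^2$, so $\operatorname{Var}f\ge1/16$.

Fix a block $B$. Define $f_B$ like $f$, but with the minimum taken over $a\notin B$. It does not depend on the coordinates in $B$. Let $W=\min_{a\notin B}U_a$. This is a minimum of at least $n/2-1$ independent uniform variables, so $\mathbb EW^3\le48/n^3$.

We always have $|f-f_B|\le\sqrt{n/\kappa}\,W$. Moreover, $f=f_B$ unless $U_a<W$ for some $a\in B$, which has conditional probability at most $kW$. Hence
$$\|f-f_B\|_2^2\le\frac{48k}{n^2\kappa}.$$

Resampling $B$ acts on relative densities as the orthogonal projection $P_B$ onto functions of the remaining coordinates. Start from $g_0=1+f-\mathbb Ef\in[0,2]$. For a fixed schedule, let $g_t=P_{B_t}g_{t-1}$. By orthogonality,
$$\|g_0-g_t\|_2^2=\|g_0-P_{B_t}g_0\|_2^2+\|P_{B_t}(g_0-g_{t-1})\|_2^2\le\frac{48k}{n^2\kappa}+\|g_0-g_{t-1}\|_2^2.$$
For $m\le cn^2\kappa/k$, this gives $\|g_0-g_m\|_2^2\le\operatorname{Var}f/4$. Therefore
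$$\mathbb E_\pi[f(g_m-1)]\ge\operatorname{Var}f/2\ge1/32.$$
This bound survives averaging over a random schedule. Since $0\le f\le1$, it bounds the total variation distance from below. ∎

A randomly rotated box shows that Theorems 1 and 2 are tight up to logarithmic factors.

**Theorem 4.** *Let $\kappa\ge1$ and $2\le k\le cn/\log n$. Put $\Lambda=\log(n\kappa)$ and $\delta=Ck^{3/2}\Lambda/(n\sqrt\kappa)$. There is a box with condition number $\kappa$ whose uniform distribution $\pi$ satisfies (a) and (b).*

*(a) Every $\pi$-reversible chain that changes at most $k$ coordinates per step has a $2$-warm start from which it needs at least $cn^2\kappa/(k\Lambda)^2$ steps to reach total variation distance below $1/12$.*

*(b) There are $k$-separated sets with $\pi(S_1),\pi(S_2)\ge1/2-\delta$ and $\pi(S_3)\le\delta$.*

*(c) There are also a log-concave density $\pi'$ with condition number $\kappa$ and $k$-separated sets with $\pi'(S_1)\ge1/4$ and $\pi'(S_2)\ge e^{-\delta}/2$.*

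*Proof.* Call a vector *sparse* if it has at most $k$ nonzero coordinates. Let $\mathcal N$ be a $(1/n)$-net of the sparse unit vectors, consisting of at most $n^{3k}$ such vectors.

Let $u_1=(1,\dots,1)/\sqrt n$ and $r=\lfloor n/2\rfloor$. Choose a uniformly random orthonormal system $v_1,\dots,v_r$ in $u_1^\perp$. A sparse unit vector $\theta$ has $|\langle u_1,\theta\rangle|\le\sqrt{k/n}$, so its projection onto $u_1^\perp$ has length at least $1/2$. On the unit sphere in $\mathbb R^{n-1}$, the function $\sum_{j\le r}|y_j|$ is $\sqrt r$-Lipschitz and has mean at least $c\sqrt n$. By spherical concentration and a union bound, we can fix the $v_j$ so that
$$\sum_{j\le r}|\langle v_j,\theta\rangle|\ge c\sqrt n\qquad\text{for all }\theta\in\mathcal N.$$
Complete the $v_j$ to an orthonormal basis by $u_1,\dots,u_{n-r}$. The box is
$$\{x:\ |\langle v_j,x\rangle|\le1/2\text{ and }|\langle u_j,x\rangle|\le\sqrt\kappa/2\text{ for all }j\}.$$

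Put $\rho=Ck\Lambda/\sqrt n$. Call a point $x$ of the box *trapped* if every sparse $w$ with $\max_j|\langle v_j,x+w\rangle|\le1/2$ has $|w|<\rho$. This property depends only on the numbers $\langle v_j,x\rangle$.

Suppose $x$ is not trapped. By convexity there is such a $w$ with $|w|=\rho$. Hence some $\theta\in\mathcal N$ satisfies $|\langle v_j,x+\rho\theta\rangle|\le1/2+\rho/n$ for all $j$. For fixed $\theta$, independence bounds the probability of this event by
$$\prod_{j\le r}\big(1-\rho|\langle v_j,\theta\rangle|+\rho/n\big)_+\le e^{-c\rho\sqrt n+\rho}.$$
By a union bound over $\mathcal N$, a random point is trapped with probability at least $1-(n\kappa)^{-2}$.

(a) The functions $f_j=2\langle u_j,x\rangle/\sqrt\kappa$ are uniform on $[-1,1]$. For one stationary step $(X,X')$ of the chain,
$$\sum_j\mathbb E\big(f_j(X)-f_j(X')\big)^2\le\frac{4\rho^2}\kappa+\frac{4n}{(n\kappa)^2}\le\frac{8\rho^2}\kappa.$$
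There are at least $n/2$ terms. So some $f=f_j$ satisfies $\langle f,(I-P)f\rangle\le8\rho^2/(n\kappa)$, where $P$ is the transition operator. Since $1-y^m\le m(1-y)$ on $[-1,1]$, the spectral theorem gives
$$\langle f,P^mf\rangle\ge\frac13-\frac{8m\rho^2}{n\kappa}.$$
Start from the relative density $1+f$. For $m\le n\kappa/(48\rho^2)$, the mean of $f$ after $m$ steps is at least $1/6$. Hence the total variation distance is at least $1/12$.

(b) Let $S_1$ consist of the trapped points with $\langle u_1,x\rangle\le0$. Let $S_2$ consist of the points of the box with $\langle u_1,x\rangle\ge\rho\sqrt{k/n}$. A sparse move within the box from a trapped point changes $\langle u_1,x\rangle$ by less than $\rho\sqrt{k/n}$. So the sets are $k$-separated, and
$$\pi(S_3)\le(n\kappa)^{-2}+\rho\sqrt{k/(n\kappa)}\le\delta.$$
Each of $S_1,S_2$ has measure at most $1/2$, so each has measure at least $1/2-\delta$.

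(c) Replace the law of $\langle u_1,x\rangle$ by an exponential law of variance $\kappa/12$, shifted to have median zero. Define $S_1,S_2$ by the same conditions within the new support. They are again $k$-separated, with $\pi'(S_1)\ge1/4$ and
$$\pi'(S_2)=\tfrac12\exp\big(-\rho\sqrt{12k/(n\kappa)}\big)\ge\tfrac12e^{-\delta}.\qquad∎$$

For polylogarithmic $k$ and above, up to $n/2$, Theorems 1 and 3 show that looking at the current point improves the worst-case mixing time by a factor of $\Omega^*(k)$. It remains open whether a rule with this guarantee can be computed cheaply, for example from the slacks of a polytope.
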